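# On the Capacity Regions of Routing-Optimal Networks for Multiple Unicasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An acyclic multiple-unicast network is *routing-optimal* if routing achieves its whole network coding capacity region. Meng and Markopoulou identified a class of such networks, called *information-distributive*. We measure how much this class leaves out. The capacity region of an information-distributive network is always a polymatroid. In contrast, every full-dimensional, down-closed rational polytope in $\mathbb R_{\ge0}^K$ becomes, after scaling and adding a box, the capacity region of a routing-optimal network with $K$ sessions. The box cannot be omitted in general. We then study the outer bound formed by the exact sum capacities of all subsets of sessions, which is tight on information-distributive networks. On routing-optimal networks with at most $|E|$ unit-capacity edges, it is off by a factor $\Theta(\log|E|)$ in the worst case. On networks with at most $K$ sessions in which coding beats routing by at most a fixed factor $1+\epsilon$, the worst case is $\Theta(\sqrt K)$. All converses hold for non-linear codes with vanishing error.

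## I. Introduction

This paper studies directed acyclic networks with unit-capacity edges and $K$ unicast sessions. Meng and Markopoulou [1] proved that three topological features together make such a network routing-optimal, and called the networks that have them information-distributive. They also gave one routing-optimal network outside this class, and proposed characterizing all routing-optimal networks as a goal. We ask two questions about the distance to that goal: 1) Which capacity regions can routing-optimal networks have? 2) How well can the regions of information-distributive networks approximate them?

The difficulty is that every example needs a converse that holds for all codes and is tight in every direction. The usual converses, such as the cut-set, generalized network sharing (GNS) [2] and edge-cut [3] bounds, only limit the total rate of a subset of sessions. Nair [4] gave another sufficient condition for routing-optimality, and routing regions are known to be rational polytopes [5]. Neither result says which polytopes occur. The crossfire network of [2] has a facet with unequal weights, $R_1+2R_2\le4$, whose corner is reached there by a vector linear code. Chan and Grant [6] embed entropy functions in multicast problems with many sessions, but their result concerns general codes.

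Gaps between capacity and particular combinatorial bounds are also known. They include a super-constant gap for informational meagerness [7], a polynomial gap for the independence bound in index coding [8], and an $\Omega(\sqrt{\log K})$ gap for the undirected cut bound [9]. Such a bound may already overestimate the sum rate. We compare instead with the *exact* sum capacities, so our lower bounds apply to every outer bound made of sum-rate constraints. We know of no earlier polynomial gap of this kind, and of no earlier universality theorem for routing-optimal networks.

Our converses keep the central idea of [1], which is to read a routing scheme off the information quantities of a code. What changes is the topology. In [1], each session distributes its information over a single cut-set. In our networks, a session must pay for its rate at many cut-sets, and the number of payments differs between sessions. The work lies in preventing a code from combining these payments.

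Our results are the following.

- The capacity region of an information-distributive network is a polymatroid, and one of the three features is redundant (Proposition 1).
- Up to scaling and adding a box, every full-dimensional, down-closed rational polytope is the capacity region of a routing-optimal network, with no auxiliary sessions (Theorem 1). The box is necessary in general (Proposition 2).
- There are routing-optimal networks whose regions are a factor $\Omega(\log|E|)$ away from every region defined by sum-rate constraints (Theorem 2). If coding may gain a factor $1+\epsilon$, with $0<\epsilon\le1$, the factor grows to $\Omega(\sqrt{\epsilon K})$ (Theorem 3).
- On every network, the exact sum capacities determine the capacity region within a factor $\min\{1+\ln|E|,\sqrt{12K}\}$ (Theorem 4). So both lower bounds have the best possible order, the second for fixed $\epsilon$.

## II. Preliminaries

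### A. Network Model

We use the model of [1]. A network is a directed acyclic multigraph $G=(V,E)$ whose edges have capacity one. Session $i$ has a source $s_i$ with no incoming edges and a sink $d_i$ with no outgoing edges. All terminals are distinct. We write $m_i$ for the minimum cut between $s_i$ and $d_i$.

For a vector $\mathbf R$ and a set $S$ of sessions, let $R(S)=\sum_{i\in S}R_i$. Let $x^+=\max\{x,0\}$, and let $[0,\mathbf b]=\prod_i[0,b_i]$.

### B. Routing and Network Coding

The routing region $\mathcal R_r$ consists of the rate vectors of fractional multicommodity flows with load at most one on each edge.

In a network code of block length $n$, the messages $Y_1,\dots,Y_K$ are independent and uniform. The symbol $U_e$ on an edge $e$ is a function of $Y_i$ if $e$ leaves $s_i$. Otherwise it is a function of the symbols entering the tail of $e$.

A vector $\mathbf R$ belongs to the capacity region $\mathcal R_{nc}$ if, for every $\epsilon>0$ and sufficiently large $n$, some code has message rates at least $R_i-\epsilon$, edge rates at most $1+\epsilon$, and error probabilities at most $\epsilon$. This region is compact, convex and down-closed, and it contains $\mathcal R_r$. The network is *routing-optimal* if $\mathcal R_{nc}=\mathcal R_r$.

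### C. Information-Distributive Networks

For each session $i$, choose a minimum cut-set $C_i$ and a set $\mathcal P_i$ of $m_i$ edge-disjoint paths from $s_i$ to $d_i$. Each of these paths contains exactly one edge of $C_i$, which we call its *cut edge*.

- The cut-sets are *cumulative* if every path from $s_j$ to $d_i$ with $j>i$ meets $C_i$.
- The path-sets are *extendable* if any two chosen paths that share an edge have the same cut edge.

A network is *information-distributive* [1] if some choice is cumulative and extendable and also satisfies an ordering condition, called *distributivity*. We will not need that condition.

**Proposition 1.** If a network has cumulative cut-sets with extendable path-sets, then
$$\mathcal R_{nc}=\mathcal R_r=\Big\{\mathbf R\ge0:\ R(S)\le\Big|\bigcup_{i\in S}C_i\Big|\ \text{ for all }S\Big\}.$$

*Proof:* See Appendix B.

The function $S\mapsto|\bigcup_{i\in S}C_i|$ is monotone and submodular, so this region is a polymatroid.

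### D. The Sum-Rate Gap

Let $\sigma(S)=\max\{R(S):\mathbf R\in\mathcal R_{nc}\}$ be the sum capacity of $S$, and let
$$\mathcal R_\Sigma=\{\mathbf R\ge0:\ R(S)\le\sigma(S)\text{ for all }S\}.$$

**Definition 1.** The *sum-rate gap* of a network is the least $\gamma\ge1$ such that $\mathcal R_\Sigma\subseteq\gamma\,\mathcal R_{nc}$.

Every outer bound made of constraints $R(S)\le c_S$ contains $\mathcal R_\Sigma$, and so is off by a factor of at least $\gamma$. By Proposition 1, information-distributive networks have $\gamma=1$.

The gap also bounds the distance to that class. Let $\mathcal B$ be the region of any information-distributive network with $K$ sessions, and suppose that $\alpha\mathcal B\subseteq\mathcal R_{nc}\subseteq\beta\mathcal B$. Then $\mathcal R_\Sigma\subseteq\beta\mathcal B$, and therefore $\beta/\alpha\ge\gamma$.

## III. The Regions of Routing-Optimal Networks

We begin with two sessions and one facet, and then give the general construction. Entropies are normalized limits, as explained in Appendix A.

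### A. An Illustrative Example

**Example 1.** Take $r\ge2$ vertex-disjoint edges $e_1,\dots,e_r$. For each $k$, add the two paths
$$s_1\to\mathrm{tail}(e_k)\to\mathrm{head}(e_k)\to d_1,$$
$$s_2\to u_k\to\mathrm{tail}(e_k)\to\mathrm{head}(e_k)\to v_k\to d_2,$$
which share only $e_k$. For $k<r$, add a *bypass* edge $u_k\to v_{k+1}$.

Let $0\le t\le1$. Session 2 obtains rate $r-1+t$ by sending $t$ through each $e_k$ and $1-t$ through each bypass. This leaves rate $r(1-t)$ for session 1.

No code does better. Let $X_k$ be the symbol entering $u_k$, and $T_k$ the symbol leaving $v_k$. Given $Y_1$, the $r$ symbols
$$X_1,\dots,X_{k-1},\ U_{e_k},\ T_{k+1},\dots,T_r$$
determine everything that $d_2$ receives. Hence $R_2\ge r-1+t$ forces $H(U_{e_k}\mid Y_1,X_1,\dots,X_{k-1})\ge t$.

The conditioning variables determine $U_{e_1},\dots,U_{e_{k-1}}$. So the chain rule gives $H(U_{e_1},\dots,U_{e_r}\mid Y_1)\ge rt$, and
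$$R_1\le I(Y_1;U_{e_1},\dots,U_{e_r})\le r-rt.$$
The network is routing-optimal, with region $R_1+r(R_2-r+1)^+\le r$. This is not a polymatroid. ∎

Above rate $r-1$, session 2 behaves as if it crossed $e_1,\dots,e_r$ in series. Yet no path joins two of these edges, so a code cannot carry a symbol from one to the next. The device is a form of the classical encoding of directed paths by bipartite matchings [10].

### B. Every Polytope Occurs

A full-dimensional, down-closed rational polytope in $\mathbb R_{\ge0}^K$ can be written as
$$Q=\{\mathbf t\ge0:A\mathbf t\le\mathbf c\}.$$
Here $A$ is a nonnegative integer $J\times K$ matrix with no zero column, and $\mathbf c$ is a positive integer vector.

**Theorem 1.** For every such $Q$, there are a positive integer $\lambda$, an integer vector $\mathbf b\ge0$, and a network with $K$ sessions such that
$$\mathcal R_{nc}=\mathcal R_r=\lambda Q+[0,\mathbf b].$$
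Every directed path in the network has at most five edges.

The network is built as follows. Let $\lambda$ be the least common multiple of the nonzero entries of $A$, and put
$$r_i=\sum_jA_{ji},\qquad \mu_i=\min_{j:A_{ji}>0}\frac{\lambda c_j}{A_{ji}},\qquad b_i=(r_i-1)\mu_i .$$

For each constraint $j$, create a *pool* $E_j$ of $\lambda c_j$ edges. All pool edges are vertex-disjoint. Session $i$ partitions each pool $E_j$ with $A_{ji}>0$ into $A_{ji}$ *blocks* of equal size. List its blocks as $B_{i,1},\dots,B_{i,r_i}$, in increasing order of their pools.

For each block $B_{i,k}$, add two nodes $u_{i,k},v_{i,k}$ and the following edges:

1. $\mu_i$ parallel edges $s_i\to u_{i,k}$, and $\mu_i$ parallel edges $v_{i,k}\to d_i$;
2. edges $u_{i,k}\to\mathrm{tail}(e)$ and $\mathrm{head}(e)\to v_{i,k}$ for each $e\in B_{i,k}$;
3. $\mu_i$ parallel bypass edges $u_{i,k}\to v_{i,k+1}$, if $k<r_i$.

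*Proof:* See Appendix B.

Conversely, the region of any routing-optimal network is a down-closed rational polytope. Theorem 1 therefore shows that, up to scaling and adding a box, routing-optimality imposes no further restriction on the shape. Already with two sessions, a routing-optimal region can have any finite set of negative rational slopes. Information-distributive networks allow only the slope $-1$.

The box reflects a real constraint.

**Proposition 2.** Let $Q=\{\mathbf t\ge0:t_1+rt_2\le r\}$ and $\lambda>0$. If $\lambda Q+[0,\mathbf b]$ is the capacity region of any two-unicast network, then $b_2\ge\lambda(r/2-1)$.

*Proof:* See Appendix B.

Example 1 has $\lambda=1$ and $b_2=r-1$, so its box is optimal up to a factor tending to 2.

## IV. Networks with Large Sum-Rate Gaps

Adding a large box can make a region nearly rectangular, so Theorem 1 does not by itself give a large gap. This section uses a different construction.

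A *line* with $N$ positions has edges $e_a=(x_a,y_a)$ for $1\le a\le N$, and links $(y_a,x_{a+1})$ for $a<N$. To *attach* session $i$ to an interval $I=\{a,\dots,a'\}$ of positions, add an entry edge $(s_i,x_a)$ and an exit edge $(y_{a'},d_i)$. *Routing along $I$* means using the resulting path.

Both constructions below place the same total load at each of $L$ scales. This is a familiar device, used for example in [9]. Since most of the rate belongs to the shortest intervals, a sum-rate constraint effectively detects only one scale.

### A. Routing-Optimal Families of Lines

A single line on which each session is attached once is known to be routing-optimal; see [4] and the references there. We need the following extension.

**Lemma 1.** Attach sessions to intervals on disjoint lines. Suppose that each session is attached at most once to each line, and that any two sessions have at most one line in common. Then the network is routing-optimal.

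*Proof:* See Appendix C.

Attaching sessions at random to dyadic intervals gives the next result.

**Theorem 2.** For every integer $L\ge1$, there is a routing-optimal network with $K\le|E|\le2^{O(L)}$ and sum-rate gap $\gamma\ge L/34$.

*Proof:* See Appendix C.

### B. Nested Intervals on One Line

The networks of Theorem 2 have exponentially many sessions. We now use only $O(L)$ sessions per scale. Each session is then attached many times to the same line, and Lemma 1 no longer applies. We show that coding can save only one session's worth of rate at each scale.

Fix integers $P\ge2$ and $L\ge1$, and let $k=(P+1)L$. Take one line with $k^L$ positions. The whole line is the interval of level 0. For $1\le l\le L$, split each interval of level $l-1$ into $k$ equal consecutive *children* of level $l$.

There is a session $(l,j)$ for each $1\le l\le L$ and $1\le j\le k$. It is attached to the $j$th child of every interval of level $l-1$, and so has $\rho_l=k^{l-1}$ intervals.

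Each level $l$ also has a *side channel*, consisting of $P\rho_l$ parallel edges between two new nodes. Every source of level $l$ has $P\rho_l$ edges into the first node. The second node has $P\rho_l$ edges to every sink of level $l$.

**Lemma 2.** For every $\mathbf R\in\mathcal R_{nc}$, there are numbers $f(I)\ge0$, one for each interval of level $1,\dots,L$, such that
$$\sum_{I\ni a}f(I)\le1\qquad\text{for every position }a,\tag{1}$$
$$\sum_{j=1}^k(R_{l,j}-F_{l,j})^+\le(P+1)\rho_l\qquad\text{for every level }l.\tag{2}$$
Here $F_{l,j}$ is the sum of $f(I)$ over the intervals of session $(l,j)$.

*Proof:* See Appendix C.

**Theorem 3.** This network has $K=(P+1)L^2$ sessions and satisfies
$$\mathcal R_{nc}\subseteq\Big(1+\frac1P\Big)\mathcal R_r,\qquad \gamma\ge\frac L2=\frac12\sqrt{\frac K{P+1}} .$$

*Proof:* See Appendix C.

Letting $P$ grow slowly gives networks whose coding gain tends to one while their sum-rate gap is $K^{1/2-o(1)}$.

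## V. The Gaps Cannot Be Larger

**Theorem 4.** Every network with $K$ sessions and $|E|\ge1$ edges has
$$\gamma\le\min\{1+\ln|E|,\ \sqrt{12K}\}.$$

*Proof:* See Appendix D.

The first bound matches Theorem 2. It also shows that the networks of Theorem 3 must have size exponential in $L$. The second bound matches Theorem 3 for every fixed $P$. Its proof uses coding: sessions whose weights differ greatly can be superposed at little cost.

## VI. Conclusion

Information-distributive networks have polymatroid capacity regions. Routing-optimal networks realize every full-dimensional, down-closed rational polytope, up to scaling and adding a box. Sum-rate constraints miss their regions by a factor $\Theta(\log|E|)$ in the worst case, and by $\Theta(\sqrt K)$ once any fixed positive coding gain is allowed.

Two questions remain open. For exactly routing-optimal networks, we place the worst gap in terms of $K$ only between $\Omega(\log K)$ and $O(\sqrt K)$. We also do not determine which polytopes occur without a box.

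## Appendix A: Useful Tools

**Normalized entropies.** Fix $\mathbf R\in\mathcal R_{nc}$, and take codes with $\epsilon\to0$ and $n\to\infty$. By Fano's inequality and the edge constraints, the joint entropies of the variables $Y_i,U_e$, divided by $n$, are bounded. Pass to a subsequence on which they all converge.

Throughout, $H$ and $I$ denote these limits. Linear information inequalities, functional dependences and conditional independences that hold in every code pass to the limit. In addition,
$$H(U_e)\le1,\qquad H(Y_i)\ge R_i,\qquad H(Y_i\mid U_{\mathrm{In}(d_i)})=0,$$
where $\mathrm{In}(d_i)$ is the set of edges entering $d_i$, and $U_F=(U_e)_{e\in F}$.

We use three standard consequences of the chain rule.

- **(T1)** If $Y_1,\dots,Y_K$ are independent given $Z$, then $\sum_iI(Y_i;W\mid Z)\le H(W)$.
- **(T2)** If $X$ is a function of $Y$, then $I(Y;V\mid W,X)\le I(Y;V\mid W)$.
- **(T3)** If $W_1,\dots,W_q$ are independent given $Y$, then $I(Y;W_1,\dots,W_q)\le\sum_\nu I(Y;W_\nu)$.

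The next lemma is a zero-forcing bound. Its two-session case is due to Erez and Feder [11].

**Lemma 3.** List any subset of the sessions in any order, and number them $1,\dots,q$. The rates $R_i=(m_i-2\sum_{j<i}m_j)^+$ are simultaneously achievable.

*Proof.* Choose $m_i$ edge-disjoint paths for each listed session. Consider scalar linear codes in which source $i$ places a vector on the first edges of its paths and sink $i$ reads their last edges. All other source edges carry zero. Let $\Phi_{ij}$ be the $m_i\times m_j$ transfer matrix from source $j$ to sink $i$.

Each $\det\Phi_{ii}$ is a nonzero polynomial in the local coefficients, because routing along the paths of session $i$ makes $\Phi_{ii}$ the identity. As in [12], over a large field of characteristic two we can make all $\Phi_{ii}$ invertible at once.

Restrict source $i$ to $N_i=\bigcap_{j<i}\ker\Phi_{ji}$, which has codimension at most $\sum_{j<i}m_j$. Sink $i$ then receives interference only from earlier sessions. That interference lies in $D_i=\sum_{j<i}\operatorname{im}\Phi_{ij}$, which has dimension at most $\sum_{j<i}m_j$.

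Let source $i$ use a complement of $N_i\cap\Phi_{ii}^{-1}D_i$ in $N_i$. Sink $i$ decodes by working modulo $D_i$. The complement has dimension at least $m_i-2\sum_{j<i}m_j$. ∎

## Appendix B: Proofs for the Capacity Regions

### Proof of Proposition 1

Fix $S$, and let $F=\bigcup_{i\in S}C_i$. For $i\in S$, every path from $s_j$ to $d_i$ with $j\ge i$ meets $F$. So $Y_i$ is determined by $U_F$ and $Y_1,\dots,Y_{i-1}$. Condition on the messages outside $S$ and recover those in $S$ in increasing order. This gives $R(S)\le H(U_F)\le|F|$, which is the GNS bound [2, Theorem 2].

Conversely, suppose that $\mathbf R$ satisfies all these inequalities. By the supply–demand theorem [10], there are numbers $g_{i,e}\ge0$, for $e\in C_i$, with $\sum_eg_{i,e}=R_i$ and $\sum_ig_{i,e}\le1$. Send $g_{i,e}$ along the path of $\mathcal P_i$ with cut edge $e$.

The chosen paths through any one edge belong to distinct sessions and have a common cut edge $e$. The load on that edge is therefore at most $\sum_ig_{i,e}\le1$. ∎

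### Proof of Theorem 1

The claim about path lengths is clear from the construction.

*Achievability.* Let $\mathbf t\in\lambda Q$, so that $t_i\le\mu_i$. Session $i$ sends $t_i$ through each of its $r_i$ blocks, spread evenly over the edges of the block. It also sends $\mu_i-t_i$ through each of its $r_i-1$ bundles of bypass edges. Its rate is $b_i+t_i$.

Each node $u_{i,k}$ or $v_{i,k}$ carries at most $\mu_i$. An edge of $E_j$ carries $\sum_iA_{ji}t_i/(\lambda c_j)\le1$, and the edges adjacent to it carry no more. Since $\mathcal R_r$ is down-closed, it contains $\lambda Q+[0,\mathbf b]$.

*Converse.* Let $X_{i,k}$ denote the symbols entering $u_{i,k}$, and $T_{i,k}$ the symbols leaving $v_{i,k}$. Each of these tuples has entropy at most $\mu_i$, and $X_{i,k}$ is a function of $Y_i$.

Fix a constraint $j$. Let $Z$ consist of all $X_{i,k}$, over all sessions $i$, whose block $B_{i,k}$ lies in a pool before $E_j$. Then $Z$ determines every symbol on those earlier pools. Since $Z$ is a tuple of functions of individual messages, the messages are independent given $Z$.

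Fix a session $i$ with $A_{ji}>0$. Let its blocks in $E_j$ have indices $p+1,\dots,p+A_{ji}$, and write $V_k=U_{B_{i,k}}$. For $k$ in this range, put
$$W=(Z,\ V_{p+1},\dots,V_{k-1},\ X_{i,1},\dots,X_{i,k-1}).$$

The symbols $V_l$ depend on $Y_i$ only through $X_{i,l}$. So $W$ is a function of $X_{i,1},\dots,X_{i,k-1}$ and the messages other than $Y_i$. Those messages are independent of $Y_i$, and hence
$$I(Y_i;W)\le(k-1)\mu_i .$$

Next, $T_{i,l}$ is a function of $V_l$ and, if $l>1$, of $X_{i,l-1}$. So $(W,V_k)$ determines $T_{i,1},\dots,T_{i,k}$. The remaining symbols received by $d_i$ have entropy at most $(r_i-k)\mu_i$. Since $d_i$ decodes $Y_i$,
$$R_i\le(k-1)\mu_i+I(Y_i;V_k\mid W)+(r_i-k)\mu_i=b_i+I(Y_i;V_k\mid W).$$

By (T2), removing $X_{i,1},\dots,X_{i,k-1}$ from the conditioning cannot decrease the last term. Thus
$$(R_i-b_i)^+\le I(Y_i;V_k\mid Z,V_{p+1},\dots,V_{k-1}).$$

The blocks in question partition $E_j$. Summing over $k$ gives $A_{ji}(R_i-b_i)^+\le I(Y_i;U_{E_j}\mid Z)$, which also holds when $A_{ji}=0$. Summing over $i$ and using (T1),
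$$\sum_iA_{ji}(R_i-b_i)^+\le H(U_{E_j})\le\lambda c_j .$$

This holds for every $j$. So $(\mathbf R-\mathbf b)^+\in\lambda Q$, and $\mathbf R\in\lambda Q+[0,\mathbf b]$. ∎

### Proof of Proposition 2

The largest individual rates are $m_1=\lambda r+b_1$ and $m_2=\lambda+b_2$. Every point of the region with $R_2=m_2$ has $R_1\le b_1$. By Lemma 3, with session 2 listed first, the point $((m_1-2m_2)^+,m_2)$ is achievable. Hence $m_1-2m_2\le b_1$, that is, $\lambda r\le2(\lambda+b_2)$. ∎

## Appendix C: Proofs for the Lower Bounds

On a given line, write $U_a$ for $U_{e_a}$. An exit symbol at position $a$ is a function of $U_a$. For $a'>a$, the symbol $U_{a'}$ is a function of $U_a$ and the messages of the sessions that enter at positions $a+1,\dots,a'$.

### Proof of Lemma 1

Let $\mathbf R\in\mathcal R_{nc}$. If session $i$ is attached to line $\nu$, let $W_{i,\nu}$ be its exit symbol there, and put $f_{i,\nu}=I(Y_i;W_{i,\nu})$.

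The symbol $W_{i,\nu}$ depends only on the sessions attached to line $\nu$. Apart from $i$ itself, these sets of sessions are disjoint for different lines of session $i$. So the symbols $W_{i,\nu}$ are independent given $Y_i$, and (T3) gives
$$R_i\le\sum_\nu f_{i,\nu}.$$

Fix a position $a$ on line $\nu$. Let $B$ be the set of sessions whose interval on this line starts after $a$. Suppose that the interval of session $i$ contains $a$. Then $i\notin B$, and $W_{i,\nu}$ is a function of $(U_a,Y_B)$. Moreover, $Y_B$ is independent of $(Y_i,U_a)$. Hence
$$f_{i,\nu}\le I(Y_i;U_a,Y_B)=I(Y_i;U_a).$$

By (T1), these quantities sum to at most one over the sessions whose intervals contain $a$. Route $f_{i,\nu}$ along the interval of session $i$ on line $\nu$. Every $e_a$ has load at most one, and so do the links and the entry and exit edges. Thus $\mathbf R\in\mathcal R_r$. ∎

### Proof of Theorem 2

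Let $D=8L$ and $q=4^{L+1}D^4$. Take $q$ lines, each with $2^L$ positions. For $1\le l\le L$, a *slot* of level $l$ is a dyadic interval of length $2^{L-l}$ on one of the lines. There are $N_l=q2^l$ such slots.

Create $N_l$ sessions of level $l$. Each picks $D$ slots of its level, independently and uniformly. The total number of sessions is $K_0<q2^{L+1}$.

*Expansion.* We require the following property.

> (E) For every $l$ and every $s\ge1$ with $Ls\le N_l/4$, any $s$ sessions of level $l$ pick more than $Ls$ distinct slots in total.

Put $t=Ls$, so that $Ds=8t$. For given $l$ and $s$, the probability of failure is at most
$$\binom{N_l}{s}\binom{N_l}{t}\Big(\frac t{N_l}\Big)^{8t}\le\Big(\frac{eN_l}t\Big)^{2t}\Big(\frac t{N_l}\Big)^{8t}\le\Big(\frac{e^2}{4^6}\Big)^t\le500^{-t}.$$
Summing over $s$ and $l$, property (E) fails with probability less than $1/100$.

*Conflicts.* A conflict is either a pair of picks of one session on the same line, or a pair of picks of one session whose lines match those of a pair of picks of another. The expected number of conflicts is at most
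$$\frac{K_0D^2}{2q}+\frac{K_0^2D^4}{4q^2}\le2^LD^2+4^LD^4\le\frac q2 .$$

By Markov's inequality, some outcome satisfies (E) and has at most $q$ conflicts. Delete one session from each conflict. Since $N_l\ge2q$, each level keeps at least $N_l/2$ sessions. Attach the remaining sessions to their slots.

By Lemma 1, the resulting network is routing-optimal. It has $K\le|E|\le q2^{L+1}+2DK_0=2^{O(L)}$.

*Sum capacities.* Let $S$ be a nonempty set of sessions, and let $S_l$ be its part of level $l$. Let $p$ be the maximum over $l$ of the number of distinct slots picked by $S_l$. Then $p\ge D\ge L$. Slots of one level are disjoint, so routing gives $\sigma(S)\ge p$.

If $N_l\ge8p$, then $|S_l|<p/L$. Otherwise we could choose $s=\lceil p/L\rceil$ sessions of $S_l$. They would satisfy $p\le Ls\le2p\le N_l/4$, and so by (E) would pick more than $p$ slots.

These levels therefore contribute at most $p$ sessions to $S$. The levels with $N_l<8p$ contain fewer than $16p$ sessions altogether. Thus $|S|\le17\sigma(S)$, and $\frac1{17}\mathbf 1\in\mathcal R_\Sigma$.

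*Common rate.* Suppose that $\theta\mathbf 1\in\mathcal R_{nc}=\mathcal R_r$. Every path of a session of level $l$ uses $2^{L-l}$ of the $q2^L$ edges $e_a$. Hence
$$\theta\sum_{l=1}^L\frac{N_l}2\,2^{L-l}\le q2^L ,$$
which gives $\theta\le2/L$. Therefore $\gamma\ge L/34$. ∎

### Proof of Lemma 2

Let $Y_{>l}$ denote the messages of all levels greater than $l$. For an interval $I$ of level $l\ge0$, write $U_I$ for the symbol at its last position, and put
$$\eta(I)=H(U_I\mid Y_{>l}).$$
The interval of level 0 has $\eta=0$.

Let $I$ have level $l\ge1$ and parent $\hat I$. After the first position of $\hat I$, only sessions of level at least $l$ enter within $\hat I$. So $U_{\hat I}$ is a function of $(U_I,Y_{>l-1})$, and
$$\eta(I)\ge H(U_I\mid Y_{>l-1})\ge\eta(\hat I).\tag{3}$$

Define $f(I)=\eta(I)-\eta(\hat I)\ge0$. Over the intervals containing a position $a$, these values telescope to $H(U_a)\le1$. This proves (1).

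Now fix a level $l$ and a nonempty set $S=\{j_1<\dots<j_m\}\subseteq\{1,\dots,k\}$. Let $Z$ be the symbols on the side channel of level $l$. Let $V_j$ be the tuple of the symbols $U_I$ over the $\rho_l$ intervals $I$ of session $(l,j)$. Then
$$H(Z)\le P\rho_l,\qquad H(V_j)\le\rho_l,\qquad H(Y_{l,j}\mid V_j,Z)=0 .$$
Let $W_p$ consist of $Y_{>l}$ and all $Y_{l,j}$ with $j>j_p$.

Condition on $Y_{>l}$ and on the messages $Y_{l,j}$ with $j\notin S$. This does not change the joint entropy of the messages in $S$. Apply the chain rule in the order
$$Z,\ V_{j_m},\ Y_{l,j_m},\ V_{j_{m-1}},\ Y_{l,j_{m-1}},\ \dots,\ V_{j_1},\ Y_{l,j_1}.$$
Each message contributes zero, because it follows $Z$ and its own $V_j$. When $V_{j_p}$ is reached, with $p<m$, both $V_{j_{p+1}}$ and $W_p$ are already known. Therefore
$$\sum_{j\in S}R_{l,j}\le(P+1)\rho_l+\sum_{p<m}H(V_{j_p}\mid V_{j_{p+1}},W_p).\tag{4}$$

To bound a term of the last sum, take an interval $\hat I$ of level $l-1$. Let $I$ and $I'$ be its children numbered $j_p$ and $j_{p+1}$. Every session that enters after the end of $I$, and no later than the end of $I'$, has its message in $W_p$. So $U_{I'}$ is a function of $(U_I,W_p)$, and
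$$\begin{aligned}
H(U_I\mid U_{I'},W_p)&=H(U_I\mid W_p)-H(U_{I'}\mid W_p)\\
&\le H(U_I\mid Y_{>l})-H(U_{I'}\mid Y_{>l-1})\\
&\le\eta(I)-\eta(\hat I)=f(I).
\end{aligned}$$
The first inequality holds because $W_p$ contains $Y_{>l}$ and is contained in $Y_{>l-1}$. The second is (3) applied to $I'$.

Summing over $\hat I$ and using subadditivity gives $H(V_{j_p}\mid V_{j_{p+1}},W_p)\le F_{l,j_p}$. Then (4) implies
$$\sum_{j\in S}(R_{l,j}-F_{l,j})\le(P+1)\rho_l .$$
Taking $S=\{j:R_{l,j}>F_{l,j}\}$ proves (2); if this set is empty, (2) is trivial. ∎

### Proof of Theorem 3

*Coding gain.* Let $\mathbf R\in\mathcal R_{nc}$, and take $f$ from Lemma 2. Route $f(I)$ along each interval $I$, which is feasible by (1). Session $(l,j)$ also sends $\frac P{P+1}(R_{l,j}-F_{l,j})^+$ through its side channel, which is feasible by (2). Each session then has rate at least $\frac P{P+1}R_{l,j}$. Hence $\mathcal R_{nc}\subseteq(1+1/P)\mathcal R_r$.

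*Sum capacities.* Define $\mathbf z$ by $z_{l,j}=\rho_l$. Let $S$ be a nonempty set of sessions whose largest level is $l$, and suppose that it has $m$ sessions of that level. Their intervals are disjoint, and they can also fill the side channel. So $\sigma(S)\ge(m+P)\rho_l$. On the other hand,
$$z(S)\le m\rho_l+\sum_{l'=1}^{l-1}k^{l'}\le(m+2)\rho_l .$$
Since $P\ge2$, we have $\mathbf z\in\mathcal R_\Sigma$.

*Gap.* Suppose that $\theta\mathbf z\in\mathcal R_{nc}$, and apply Lemma 2 to this vector. Let $\bar f_l$ be the average of $f$ over the $k^l$ intervals of level $l$. Averaging (1) over all positions gives $\sum_l\bar f_l\le1$.

By (2), $\theta k^l\le k^l\bar f_l+(P+1)k^{l-1}$, that is, $\theta\le\bar f_l+1/L$. Averaging over $l$ gives $\theta\le2/L$. Therefore $\gamma\ge L/2$. ∎

## Appendix D: Proof of Theorem 4

Fix $\mathbf R\in\mathcal R_\Sigma$ and a weight vector $\mathbf w\ge0$. Let $h$ be the maximum of $\langle\mathbf w,\cdot\rangle$ over $\mathcal R_{nc}$. Since $\mathcal R_{nc}$ is compact, convex and down-closed, it suffices to bound $\langle\mathbf w,\mathbf R\rangle$ by the claimed multiples of $h$.

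We have $R_i\le\sigma(\{i\})=m_i$, so sessions with $m_i=0$ can be ignored. Every other session satisfies $w_i\le w_im_i\le h$.

*The bound in terms of $|E|$.* Let $S_\theta=\{i:w_i>\theta\}$. Then $\sigma(S_\theta)\le\min\{|E|,h/\theta\}$, and
$$\langle\mathbf w,\mathbf R\rangle=\int_0^hR(S_\theta)\,d\theta\le\int_0^h\min\{|E|,h/\theta\}\,d\theta=(1+\ln|E|)\,h .$$

*The bound in terms of $K$.* For $a\in\mathbb Z$, let $S_a=\{i:2^a\le w_i<2^{a+1}\}$, and consider only the nonempty classes. Choose $i_a\in S_a$ maximizing $w_im_i$, and put
$$y_a=w_{i_a}m_{i_a},\qquad v_a=\sum_{i\in S_a}w_iR_i .$$
Then
$$v_a\le2^{a+1}\sigma(S_a)\le2h,\qquad v_a\le|S_a|\,y_a .\tag{5}$$

Fix a residue class modulo 4, and list the sessions $i_a$ with $a$ in this class in decreasing order of $a$. The weights of the sessions listed after $i_a$ sum to at most
$$\sum_{t\ge1}2^{a-4t+1}\le\tfrac2{15}w_{i_a}.$$

Applying Lemma 3 to this list, with all sums restricted to the residue class,
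$$h\ge\sum_ay_a-2\sum_am_{i_a}\sum_{a'<a}w_{i_{a'}}\ge\tfrac{11}{15}\sum_ay_a .$$

Adding the four residue classes gives $\sum_ay_a\le6h$. By (5) and the Cauchy–Schwarz inequality,
$$\langle\mathbf w,\mathbf R\rangle=\sum_av_a\le\sum_a\sqrt{2h\,|S_a|\,y_a}\le\sqrt{2h}\,\sqrt{6hK}=\sqrt{12K}\,h .$$
∎
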